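\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bigo}[1]{\mathrm{O}\left(#1\right)}
\newcommand{\ph}{\hat{p}}
\newcommand{\pb}{\bar{p}}

\begin{document}

\begin{frontmatter}

\title{Withhold-Invert Error Bounds for $k$-Nearest Neighbor Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bax, Weng, and Tian proved that a $k$-nearest neighbor classifier on $n$ examples has an exponential error bound with range $\bigo{\sqrt{(k+\ln n)/n}}$, for any input space and any distance function. We give a short proof, which also removes the $\ln n$ and centers the bound on the ordinary leave-one-out estimate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A $k$-nearest neighbor ($k$-nn) classifier labels an input by polling the $k$ in-sample examples nearest to it. We take labels to be binary and $k$ to be odd. Having spent all $n$ examples on the classifier, we want to use the same examples to locate its out-of-sample error rate. A probably approximately correct (PAC) bound does so by giving an estimate and a range around it that contains the error rate except with probability $\delta$. The bound is called exponential if the range depends on $\delta$ only logarithmically.

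The classical estimate is leave-one-out, which classifies each example using all the others. Rogers and Wagner \cite{rogers78} show that its mean squared deviation from the error rate is $\bigo{k/n}$. For Euclidean inputs, Devroye and Wagner \cite{devroye79} give an exponential bound with range $\bigo{(k/n)^{1/3}}$. Devroye et al.\ \cite[Theorem 24.4]{devroye96} and Celisse and Mary-Huard \cite{celisse18} prove concentration at scale $k/\sqrt{n}$, with constants that grow exponentially in the dimension.

The closest work is by Bax, Weng, and Tian \cite{bax19}, whose speculate-correct method achieves range $\bigo{\sqrt{(k+\ln n)/n}}$ with no geometric assumptions. They remove most of the bias of a holdout estimate by a sequence of corrections that uses $r$ validation sets. They control the leftover bias with a hypergeometric tail bound, apply a theorem on averages of validation bounds, and then balance the errors by tuning the number and size of the sets. We keep two of their ideas: combining classifiers on reduced data with alternating signs, and averaging over the choice of validation data. Our change is to withhold each example by an independent coin flip. The effect of that operation can be inverted exactly, so there is one validation set and no series to truncate.

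For example, take $k=1$ and withhold each example with probability $1/4$. Give the surviving examples, in order of distance from an input, the weights
\begin{equation}
\frac43,\qquad \frac43\left(-\frac13\right),\qquad \frac43\left(-\frac13\right)^2,\qquad\ldots
\end{equation}
and give withheld examples weight zero. Then the $j$th nearest example in the original sample has expected weight
\begin{equation}
\frac34\cdot\frac43\cdot\left(\frac14-\frac34\cdot\frac13\right)^{j-1},
\end{equation}
which is one for $j=1$ and zero for $j>1$. So the total weight of the survivors that have the wrong label equals, on average, the error indicator of the original classifier. This total is bounded, and it makes no use of the withheld examples, so they are free to validate it.

For general $k$, we withhold with probability $1/(4k)$. This shows that the leave-one-out estimate is within
\begin{equation}
\sqrt{\frac{12k\ln(2/\delta)}{n}}+\frac{k}{n}
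\end{equation}
of the error rate, except with probability at most $\delta$. Besides the inequalities of Jensen and Markov, the only result we quote is Hoeffding's lemma.

The ingredients have their own histories. The signed weights are a case of M\"obius inversion. They underlie the estimator of Good and Toulmin \cite{good56} and the unbiased estimator for lossy population recovery of Dvir et al.\ \cite{dvir12} (see also \cite{polyanskiy17}). Splitting a sample by coin flips is familiar from decoupling \cite[Section 6.1]{vershynin18}. Bounding an average of dependent sums through convexity is due to Hoeffding \cite[Section 5]{hoeffding63}, and Blum et al.\ \cite{blum99} use it for cross-validation. Our contribution is to combine them, writing the $k$-nn leave-one-out estimate as an average of holdout estimates of a bounded function.

Section \ref{sec:invert} proves the inversion identity, which holds for all classifiers. Section \ref{sec:knn} completes the proof of the $k$-nn bound. Section \ref{sec:sc} deduces the bounds for the particular estimate used in \cite{bax19}. Section \ref{sec:comp} covers computation, and Section \ref{sec:conc} discusses extensions.

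\section{Withhold-Invert} \label{sec:invert}

Let $F=(z_1,\ldots,z_n)$ consist of independent examples $z=(x,y)$ from a distribution $D$. Subsets of $F$ are specified by positions, so equal examples in different positions count as distinct. Let $F_i=F-\{z_i\}$. Let $\ell(z,S)$ be one if the classifier built from $S$ misclassifies $z$, and zero otherwise. Writing $E_z$ for expectation over a fresh $z\sim D$, define
\begin{equation}
p^*=E_z\,\ell(z,F),\qquad
\ph=\frac1n\sum_{i=1}^n \ell(z_i,F_i),\qquad
\pb=\frac1n\sum_{i=1}^n E_z\,\ell(z,F_i).
\end{equation}
These are the error rate we want to bound, the leave-one-out estimate, and the mean error rate of the leave-one-out classifiers.

Fix $0<t<1/2$. Form a validation set $V$ by selecting each position with probability $t$, independently of the other positions and of the data. For $S\subseteq U\subseteq F$, define the weights and the inverted loss
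\begin{equation}
w(S,U)=\frac{(-t)^{|U-S|}}{(1-t)^{|U|}},\qquad
h(z,U)=\sum_{S\subseteq U}w(S,U)\,\ell(z,S).
\end{equation}
By the binomial theorem, $\sum_{S\subseteq U}w(S,U)=1$. When $V$ is used to validate $h(\cdot,F-V)$, the total deviation is
\begin{equation}
X_V=\sum_{z_i\in V}\bigl(h(z_i,F-V)-E_z\,h(z,F-V)\bigr).
\end{equation}

\begin{thm} \label{thm:identity}
For every $F$, we have $E_V X_V=nt\,(\ph-\pb)$.
\end{thm}

\begin{proof}
Given $z_i\in V$, the set $F-V$ equals $U\subseteq F_i$ with probability $(1-t)^{|U|}t^{|F_i-U|}$. So, for every $z$,
\begin{align}
E_V\{h(z,F-V)\mid z_i\in V\}
&=\sum_{S\subseteq F_i}\ell(z,S)\sum_{U:\,S\subseteq U\subseteq F_i}t^{|F_i-U|}(-t)^{|U-S|}\notag\\
&=\ell(z,F_i),
\end{align}
because the inner sum is one for $S=F_i$ and $(t-t)^{|F_i-S|}=0$ otherwise. Since $z_i\in V$ with probability $t$, position $i$ contributes $t\,(\ell(z_i,F_i)-E_z\,\ell(z,F_i))$ to $E_VX_V$. Sum over $i$.
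\end{proof}

\section{Error Bounds for $k$-NN Classifiers} \label{sec:knn}

The distance may be any fixed measurable real function of two inputs. As in \cite{devroye79,bax19}, every example carries an independent uniform tag in $[0,1]$, which we regard as part of $z$. A tie in distance from $z$ goes to the example whose tag is closer to that of $z$, and any remaining tie goes to the earlier position. A classifier with fewer than $k$ examples predicts zero. Thus each $z$ puts $F$ in a linear order, and $\ell(z,S)$ is determined by the first $k$ elements of $S$. (The first $k$ elements of a smaller set are the whole set.) This property keeps the inverted loss bounded.

\begin{lem} \label{lem:bounded}
For all $z$ and $U$, we have $|2h(z,U)-1|\le(1-2t)^{-k}$.
\end{lem}

\begin{proof}
Order $U$ by nearness to $z$. We claim that if $f(S)\in[-1,1]$ is determined by the first $j$ elements of $S$, then
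\begin{equation}
\Bigl|\sum_{S\subseteq U}w(S,U)f(S)\Bigr|\le(1-2t)^{-j}.
\end{equation}
The lemma is the case $f=2\ell(z,\cdot)-1$ and $j=k$.

Induct on $|U|$, for all $j$ at once. If $j=0$ or $U$ is empty, then $f$ is constant, and the claim holds because the weights sum to one. Otherwise, let $u$ be the first element of $U$ and let $U'=U-\{u\}$. The sum equals
\begin{equation}
\frac{1}{1-t}\sum_{S\subseteq U'}w(S,U')f(S\cup\{u\})-\frac{t}{1-t}\sum_{S\subseteq U'}w(S,U')f(S).
\end{equation}
Here $f(S\cup\{u\})$ is determined by the first $j-1$ elements of $S$. So the absolute value is at most
\[
\frac{(1-2t)^{-(j-1)}+t\,(1-2t)^{-j}}{1-t}=(1-2t)^{-j}.\qedhere
\]
\end{proof}

Hoeffding's lemma \cite{hoeffding63} states that if a random variable $Y$ lies in an interval of length $L$, then $E\,e^{\lambda(Y-EY)}\le e^{\lambda^2L^2/8}$ for all real $\lambda$. Applying it to $h$ gives the main result.

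\begin{thm} \label{thm:main}
For every $D$, every $k\le n$, and every $0<\delta<1$,
\begin{equation}
\Pr_{F\sim D^n}\left\{|p^*-\ph|\ge\sqrt{\frac{12k\ln(2/\delta)}{n}}+\frac kn\right\}\le\delta .
\end{equation}
\end{thm}

\begin{proof}
For each $z$, we have $\ell(z,F_i)=\ell(z,F)$ unless $z_i$ is one of the $k$ nearest neighbors of $z$. So $|p^*-\pb|\le k/n$. Let $\epsilon$ be the square root in the statement. It remains to show that $\Pr\{|\ph-\pb|\ge\epsilon\}\le\delta$, and we may assume $\epsilon\le1$.

Set $t=1/(4k)$. Then $(1-2t)^k\ge1-2tk=1/2$, so $h\in[-1/2,3/2]$ by Lemma \ref{lem:bounded}. Fix the positions in $V$ and condition on the examples in $F-V$. Then $h(\cdot,F-V)$ is a fixed function, and $X_V$ is a sum of $|V|$ independent centered terms, each in an interval of length two. For $\lambda=\pm\epsilon$, Hoeffding's lemma therefore gives $E_F\,e^{\lambda X_V}\le e^{\epsilon^2|V|/2}$. By Theorem \ref{thm:identity} and Jensen's inequality,
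\begin{equation}
E_F\,e^{\lambda nt(\ph-\pb)}\le E_VE_F\,e^{\lambda X_V}
\le\bigl(1+t(e^{\epsilon^2/2}-1)\bigr)^n\le e^{2nt\epsilon^2/3}.
\end{equation}
The last step uses $e^{\epsilon^2/2}-1\le(\sqrt e-1)\epsilon^2\le 2\epsilon^2/3$, which holds by convexity for $\epsilon^2\le1$. Apply Markov's inequality once for each sign of $\lambda$:
\[
\Pr\{|\ph-\pb|\ge\epsilon\}\le2e^{-nt\epsilon^2}e^{2nt\epsilon^2/3}=2e^{-n\epsilon^2/(12k)}=\delta.\qedhere
\]
\end{proof}

This is an exponential error bound with range $\bigo{\sqrt{k/n}}$, and hence with range $\bigo{\sqrt{(k+\ln n)/n}}$.

\section{The Speculate-Correct Estimate} \label{sec:sc}

The bounds in \cite{bax19} are centered on a different estimate, $\ph_I$. To obtain them in that form too, we check that $\ph_I$ is close to $\ph$ for every sample.

Fix $F$ and positive integers $r$ and $m$ with $rm\le n-k$. Draw disjoint size-$m$ subsets $V_1,\ldots,V_r$ of $F$ uniformly at random, and write $V_A=\bigcup_{a\in A}V_a$. Let $b_i(z)$ be one if each of $V_1,\ldots,V_i$ has an example nearer to $z$ than the $k$th nearest example outside all $r$ sets, and zero otherwise. The estimate is
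\begin{equation} \label{eq:sc}
\ph_I=\sum_{i=1}^r E\Bigl\{b_{i-1}(z)\sum_{A\subseteq\{1,\ldots,i-1\}}(-1)^{|A|}\,\ell(z,F-V_i-V_A)\Bigr\},
\end{equation}
where the $i$th expectation is over the sets and a uniform $z\in V_i$.

\begin{lem} \label{lem:close}
Let $K=k+r-1$ and $\rho=8K/(3n)$. If $4Km\le n$, then for every $F$,
\begin{equation}
|\ph_I-\ph|\le3\rho+(m\rho)^r .
\end{equation}
\end{lem}

\begin{proof}
Let $c(j)$ be the leave-$j$-out estimate: the mean of $\ell(z,F-W)$ over size-$j$ sets $W\subseteq F$ and $z\in W$. Define difference operators by $\Delta_ac(j)=c(j)-c(j+a)$.

The factor $b_{i-1}$ in \eqref{eq:sc} can be dropped. When it is zero, some $V_a$ with $a<i$ supplies no voter in any term, so the terms with and without $a\in A$ cancel. Therefore
\begin{equation}
\ph_I=\sum_{i=0}^{r-1}\Delta_m^ic(m).
\end{equation}
Also, $\Delta_m^ic(m+1)=\Delta_m^ic(1)-\Delta_m^{i+1}c(1)$, so $\sum_{i=0}^{r-1}\Delta_m^ic(m+1)$ telescopes to $\ph-\Delta_m^rc(1)$. Subtracting,
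\begin{equation} \label{eq:diff}
\ph_I-\ph=\sum_{i=0}^{r-1}\Delta_m^i\Delta_1c(m)-\Delta_m^rc(1).
\end{equation}

For $1\le s\le r$ and $1\le j\le rm$, draw $W$ and $z$ as in the definition of $c(j)$, and then draw a uniform size-$s$ set $U\subseteq F-W$. Then
\begin{equation}
\Delta_1^sc(j)=E\sum_{S\subseteq U}(-1)^{|S|}\,\ell(z,F-W-S).
\end{equation}
If some $u\in U$ is not among the $K$ nearest neighbors of $z$ in $F-W$, then $u$ never votes, since at most $r-1$ nearer examples are removed. In that case the terms cancel in pairs. As $j\le Km\le n/4$, it follows that
\begin{equation}
|\Delta_1^sc(j)|\le2^s\left(\frac{K}{n-j}\right)^s\le\rho^s.
\end{equation}
Each $\Delta_m$ is a sum of $m$ shifts of $\Delta_1$, and expanding \eqref{eq:diff} in this way produces only terms $\Delta_1^sc(j)$ with $s$ and $j$ in the ranges above. So $|\ph_I-\ph|\le\sum_{i=0}^{r-1}m^i\rho^{i+1}+(m\rho)^r$. Since $m\rho\le2/3$, the sum is at most $3\rho$.
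\end{proof}

The next statement contains the main theorem and corollary of \cite{bax19}, with their choices of $m$ and $r$.

\begin{cor} \label{cor:sc}
Let $m=\lceil n^{2r/(2r+1)}/(2eK)\rceil$, and suppose $4Km\le n$. For $0<\delta<1$,
\begin{equation}
\Pr_{F\sim D^n}\left\{|p^*-\ph_I|\ge\sqrt{\frac{12k\ln(2/\delta)}{n}}+\frac{12K}{n}+n^{-\frac{r}{2r+1}}\right\}\le\delta .
\end{equation}
The range is $\bigo{n^{-r/(2r+1)}\sqrt{k+r}}$. For $r=\lceil(\ln n-2)/4\rceil$, it is $\bigo{\sqrt{k/n}}$. In both cases the implied factor is an absolute constant times $\sqrt{\ln(2/\delta)}$.
\end{cor}

\begin{proof}
If $m=1$, then $(m\rho)^r\le\rho$. If $m\ge2$, then the ceiling at most doubles its argument, so $m\rho\le\frac{8}{3e}n^{-1/(2r+1)}\le n^{-1/(2r+1)}$. Either way, Lemma \ref{lem:close} gives $|\ph_I-\ph|\le4\rho+n^{-r/(2r+1)}$. Combine this with Theorem \ref{thm:main}, using $4\rho+k/n\le12K/n$.

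The first order estimate follows from $k\le K$ and $K/n\le\sqrt{K/n}\le n^{-r/(2r+1)}\sqrt{K}$. For the second, $K\le k+\ln n$ and $n^{-r/(2r+1)}=n^{1/(4r+2)}/\sqrt n\le e/\sqrt n$.
\end{proof}

The condition $4Km\le n$ loses nothing. It holds whenever $K\le n/16$, because $Km\le n/(2e)+K$. When it fails, the bias term $(2eKm/n)^r$ in the range of \cite{bax19} already exceeds one.

\section{Computation} \label{sec:comp}

The set $V$ and the function $h$ appear only in the proof. To evaluate the bound in Theorem \ref{thm:main}, find the $k$ nearest neighbors of each $z_i$ in $F_i$ and count the examples that their neighbors outvote. Once the neighbors are known, this takes $\bigo{nk}$ time, with no sampling.

\section{Conclusion} \label{sec:conc}

Independent withholding can be inverted, and for $k$-nn at withholding rate $1/(4k)$ the inversion at most doubles the range of the loss. As a result, leave-one-out obeys the same kind of bound as a fresh validation set of size proportional to $n/k$.

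The proof of Theorem \ref{thm:main} uses only that $\ell(z,S)$ lies in $[0,1]$ and is determined by $z$ and its $k$ nearest neighbors in $S$. So it applies unchanged to multiclass labels, weighted votes, and $k$-nn regression with a loss in $[0,1]$. Taking $k=1$, and letting $\ell(z,S)$ indicate that $S$ has no point within a given radius of $z$, gives an exponential bound for the Good--Turing estimate of missing mass in metric spaces, studied by Maurer \cite{maurer22}.

We have not optimized the constant 12, and we have used no special property of majority voting. It would be interesting to learn whether majority voting allows a smaller power of $k$ in the range for moderate values of $\delta$.

\begin{thebibliography}{99}

\bibitem{rogers78}
W.~Rogers, T.~Wagner, A finite sample distribution-free performance bound for local discrimination rules, Annals of Statistics 6 (1978) 506--514.

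\bibitem{devroye79}
L.~Devroye, T.~Wagner, Distribution-free inequalities for the deleted and holdout error estimates, IEEE Transactions on Information Theory 25 (1979) 202--207.

\bibitem{devroye96}
L.~Devroye, L.~Gy\"orfi, G.~Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

\bibitem{celisse18}
A.~Celisse, T.~Mary-Huard, Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier, Journal of Machine Learning Research 19 (2018) 1--54. arXiv:1508.04905.

\bibitem{bax19}
E.~Bax, L.~Weng, X.~Tian, Speculate-correct error bounds for $k$-nearest neighbor classifiers, Machine Learning 108 (2019) 2087--2111. Our definitions and parameter choices follow the preprint, arXiv:1410.2500.

\bibitem{good56}
I.~J. Good, G.~H. Toulmin, The number of new species, and the increase in population coverage, when a sample is increased, Biometrika 43 (1956) 45--63.

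\bibitem{dvir12}
Z.~Dvir, A.~Rao, A.~Wigderson, A.~Yehudayoff, Restriction access, in: Innovations in Theoretical Computer Science (ITCS), 2012.

\bibitem{polyanskiy17}
Y.~Polyanskiy, A.~T. Suresh, Y.~Wu, Sample complexity of population recovery, in: Conference on Learning Theory (COLT), 2017. arXiv:1702.05574.

\bibitem{vershynin18}
R.~Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

\bibitem{hoeffding63}
W.~Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13--30.

\bibitem{blum99}
A.~Blum, A.~Kalai, J.~Langford, Beating the hold-out: bounds for $K$-fold and progressive cross-validation, in: Conference on Computational Learning Theory (COLT), 1999.

\bibitem{maurer22}
A.~Maurer, Concentration of the missing mass in metric spaces, arXiv:2206.02012 (2022).

\end{thebibliography}

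\end{document}
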